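# Reflection Symmetry and the Sharp Ceiling on the Minimum-Time Value of Analytic Objectives with Simple Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-time value of a first-order instance is the least number of gradient queries after which a span method, with coefficients tuned to the instance, lands on a critical point. On a strongly convex quadratic with $d$ distinct eigenvalues it equals $d$ from almost every start, and curvature is known to lower it on some instances. We determine how much of this reduction is guaranteed. Let $f$ be real-analytic on $\mathbb R^d$, $d\ge3$, with a minimizer at which the Hessian is positive definite and has distinct eigenvalues. Let $\sigma$ count the mirrors of $f$, the hyperplanes through that minimizer across which $f$ is symmetric. We prove that the value is at most $\max\{\sigma,\lceil d/2\rceil+1\}$ from almost every start. A matching lower bound holds for every $d$ and $\sigma$: a quadratic plus one ridge function has exactly this value on an open set of starts, also at small positive tolerance. Within this class, therefore, every objective without a mirror is minimized in about half as many steps as its quadratic model, and half cannot be improved.

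**Index Terms.** Optimization algorithms, minimum-time control, oracle complexity, controllability indices, reflection symmetry.

## I. Introduction

Lower bounds for first-order methods usually come from a chain: an objective and a start arranged so that each gradient uncovers one new direction. Chains underlie the classical bounds [2], [3] and recent exact worst-case results [4], [5]. A strongly convex quadratic with distinct eigenvalues is a chain from almost every start. Its gradients fill a Krylov subspace one dimension at a time, and no span method terminates before the $d$ steps of conjugate gradient [6].

Mudrik, Kaminer, and Khargonekar [1] study the corresponding count for a fixed nonquadratic instance. Their minimum-time value $V_0(z_0)$ is the least number of steps to a critical point when the coefficients may depend on the whole instance. They show that $V_0\le d$ for coercive $C^2$ objectives, and that curvature can lower the count [1, Thm. 3]. If a certain determinant has a simple nonzero root, then $V_0\le d-1$ near the given start. For some analytic objectives $V_0$ falls to about $\sqrt{2d}$ on an open set, and for generic ones it is almost nowhere smaller. These results concern favorable instances. They leave open what reduction a given objective must enjoy, and what can prevent it.

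We answer both questions for real-analytic objectives whose Hessian at a minimizer is positive definite with distinct eigenvalues. These are the analytic objectives whose quadratic model needs all $d$ steps. Call a hyperplane through the minimizer a mirror if the reflection across it preserves the objective. Among objectives with $\sigma$ mirrors, the largest value that occurs on a set of starts of positive measure is exactly

$$\max\{\sigma,\ \lceil d/2\rceil+1\},\qquad d\ge3,\quad 0\le\sigma\le d .$$

The quadratic model has $d$ mirrors and sits at the top of this range. An objective with no mirror needs at most $\lceil d/2\rceil+1$ steps from almost every start, however close it is to its quadratic model.

Earlier work on termination beyond the quadratic treats special families, such as nonlinear scalings of a quadratic [7] and conic functions [8]. Block conjugate gradient [9] halves the number of iterations by using two vectors, but pays two matrix products per iteration. Here each step costs one gradient, and the nonlinearity supplies the second vector.

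Our proof uses several classical ideas. The rank test of Sec. III combines the linearization test for controllability [10] with a Horner recursion over stored vectors, as in the scheme of Paterson and Stockmeyer [11]. The link between controllability indices and rational interpolation is standard [12]. We also use the observation of Gordan and Noether [13], [14] that a relation among partial derivatives makes the gradient constant along lines. We apply it in squared coordinates, where continuing a line around a branch point produces a reflection.

We make three contributions. The first is the upper bound, which requires no convexity (Thm. 1). The second is a version without a symmetry hypothesis. If a strongly convex analytic function has distinct Hessian eigenvalues somewhere and no quadratic summand, then after adding almost any linear term its value is at most $\lceil d/2\rceil+1$ from almost every start (Cor. 1). The third is the matching lower bound (Thm. 2), with examples showing that analyticity and the exceptional set of starts are both needed. As in [1], the value is a benchmark. Our schedules use knowledge of the instance, and we do not bound their coefficients.

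Section II sets up the problem. Section III gives the rank test, Sec. IV the upper bound, and Sec. V the lower bound. Section VI concludes, and the appendices hold the longer proofs.

## II. Problem Formulation

### A. Schedules and the value

Let $d\ge3$, let $f:\mathbb R^d\to\mathbb R$ be differentiable, and write $g=\nabla f$. A schedule is a real array $\{c_{k,j}\}$. From a start $z_0$ it generates

$$z_{k+1}=z_0-\sum_{j=0}^{k}c_{k,j}\,g_j,\qquad g_j=g(z_j). \tag{1}$$

Equivalently, each $z_k$ is a freely chosen point of $z_0+S_k$, where $S_k=\operatorname{span}\{g_0,\dots,g_{k-1}\}$.

**Definition 1 (Value [1]).** For a tolerance $\varepsilon>0$, $V(z_0)$ is the least $K$ such that some schedule gives $\|g(z_K)\|\le\varepsilon$. The exact value $V_0(z_0)$ is the least $K$ such that some schedule gives $g(z_K)=0$.

Clearly $V\le V_0$. For a matrix $A$ and vectors $b_1,\dots,b_k$ we write

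$$\mathcal K_n(A;b_1,\dots,b_k)=\operatorname{span}\{A^jb_i:\ 0\le j<n,\ 1\le i\le k\}.$$

### B. Regular objectives and their mirrors

**Definition 2 (Regular objective).** An objective is regular if it is real-analytic on $\mathbb R^d$ and has a minimizer $z^\star$ at which $Q=\nabla^2f(z^\star)$ is positive definite with $d$ distinct eigenvalues. A mirror is a hyperplane through $z^\star$ whose orthogonal reflection leaves $f$ unchanged. The number of mirrors is denoted by $\sigma$.

Iteration (1) commutes with rigid motions, so we take $z^\star=0$ and $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. A reflection that preserves $f$ commutes with $Q$. It is therefore one of the maps $R_i$ that change the sign of coordinate $i$, and $0\le\sigma\le d$. A simple sufficient condition for $\sigma=0$ is that $\partial_i^3f(0)\ne0$ for every $i$.

The zero set of a nonzero real-analytic function on a connected open set is closed, nowhere dense, and Lebesgue null [15]. In the upper bounds below, the exceptional starts lie in such a set.

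## III. A Rank Test with Several Inputs

### A. Stored gradients as inputs

Every stored gradient can be reused at every later step. Near the start, the iteration therefore behaves like a linear system with one input per stored gradient.

**Proposition 1 (Rank test).** *Let $f\in C^2$, fix the first $k\ge1$ queries of a trajectory, and let $H=\nabla^2f(z_0)$. If $\mathcal K_n(H;g_0,\dots,g_{k-1})=\mathbb R^d$, then every point of $\mathbb R^d$ can be reached in $k+n-1$ steps.*

*Proof.* For $u_0,\dots,u_{n-1}\in S_k$, put

$$x_0=u_0,\qquad x_j=g(z_0+x_{j-1})-g_0+u_j\quad(1\le j<n).$$

The points $z_{k+j}=z_0+x_j$ continue the trajectory, since $x_j\in S_{k+j}$. The map $(u_0,\dots,u_{n-1})\mapsto x_{n-1}$ is $C^1$ and sends $0$ to $0$. Its derivative there is $u\mapsto\sum_jH^{n-1-j}u_j$, which is onto by hypothesis. Its image thus contains a neighborhood of $0$.

Given $z$, choose the inputs so that $x_{n-1}=\delta(z-z_0)$ with $\delta>0$. Then $z-z_0\in S_{k+n-1}$, and the last step can be placed at $z$. ∎

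### B. Moving the test to the minimizer

From here to the end of Thm. 1, $f$ is regular. A start close to the minimizer has Hessian close to $Q$, yet one long step can take it close to any given point. This replaces the varying matrix $H$ by the fixed matrix $Q$. Put

$$\mathcal L_n(v)=\mathcal K_n(Q;v,g(v)).$$

**Lemma 1 (One point certifies almost every start).**

*(a) If $\mathcal L_n(v)=\mathbb R^d$ for some $v$, then $z^\star$ is reachable in $n+1$ steps from almost every start.*

*(b) If $\mathcal K_n(Q;v,g(v),\nabla^2f(v)g(v))=\mathbb R^d$ for some $v$, then $z^\star$ is reachable in $n+2$ steps from almost every start.*

*Proof.* In case (b), the vector $\nabla^2f(v)g(v)$ is a limit of difference quotients. So we can fix a small $t\neq0$ with $\mathcal K_n(Q;v,g(v),g(v+tg(v)))=\mathbb R^d$. Consider the steps

$$z_1=z_0+g_0/\epsilon,\qquad z_2=z_1+tg_1,$$

the second only in case (b). For $z_0=\epsilon Q^{-1}v$ and $\epsilon\to0$,

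$$\nabla^2f(z_0)\to Q,\qquad g_0/\epsilon\to v,\qquad g_1\to g(v),\qquad g_2\to g(v+tg(v)).$$

Hence, for a small $\epsilon>0$, the test of Prop. 1 holds at this start, with $k=2$ in case (a) and $k=3$ in case (b).

Now fix $\epsilon$ and $t$ in the two steps and let $z_0$ vary. Some $d\times d$ minor of the test matrix is an analytic function of $z_0$ that is nonzero at one point. It is therefore nonzero almost everywhere. ∎

**Definition 3 (Relation degree).** The relation degree $m$ of $f$ is the least integer $m\ge0$ such that $\dim\mathcal L_{m+1}(v)<2m+2$ for every $v$.

Counting dimensions gives $m\le\lfloor d/2\rfloor$. Also $m\ge1$, since otherwise $g(v)$ would always be parallel to $v$ and $Q$ would be scalar. Let $\Omega$ be the set of $v$ with no zero coordinate and with $\dim\mathcal L_m(v)=2m$. It is open and dense, by analyticity and the minimality of $m$.

**Lemma 2 (Bound by the relation degree).** *For $v\in\Omega$ and $0\le j\le d-2m$, $\dim\mathcal L_{m+j}(v)=2m+j$. Consequently $z^\star$ is reachable in $d+1-m$ steps from almost every start.*

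*Proof.* If $\mathcal L_{n+1}(v)=\mathcal L_n(v)$, this subspace is $Q$-invariant and contains $v$. It is then $\mathbb R^d$, because $v$ has no zero coordinate and the eigenvalues are distinct. So the dimension grows at each step until it reaches $d$.

Multiplication by $Q$ maps $\mathcal L_{n+1}/\mathcal L_n$ onto $\mathcal L_{n+2}/\mathcal L_{n+1}$, so the increments never increase. The increment at $n=m$ is at most one. This proves the formula, and Lemma 1(a) applies with $n=d-m$. ∎

## IV. The Upper Bound: Slow Objectives Have Mirrors

When $m=\lfloor d/2\rfloor$, Lemma 2 already gives $\lceil d/2\rceil+1$ steps. This section shows that a smaller relation degree forces symmetry, except in one borderline case that Lemma 1(b) handles.

### A. From a relation to a reflection

In this subsection we assume $2m+2\le d$.

**Lemma 3 (The relation and its leading form).** *There are polynomials $s_v(\lambda)$ and $p_v(\lambda)$ of degree at most $m$, with coefficients analytic in $v\in\mathbb R^d$ and not all identically zero, such that*

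$$s_v(\lambda_k)\,\partial_kf(v)=p_v(\lambda_k)\,v_k,\qquad k=1,\dots,d. \tag{2}$$

*For $v\in\Omega$, the pairs of degree at most $m$ that solve (2) form a one-dimensional space. The lowest-order homogeneous part $(\bar s_v,\bar p_v)$ of the Taylor series of $(s_v,p_v)$ at $v=0$ satisfies $\bar p_v=\lambda\bar s_v$. In particular, $\bar s\not\equiv0$ and $\deg\bar s_v\le m-1$.*

*Proof.* Solutions of (2) are kernel vectors of the $d\times(2m+2)$ matrix with columns $Q^jg(v)$ and $-Q^jv$, $0\le j\le m$. Its rank is at most $2m+1$ everywhere, and equals $2m+1$ on $\Omega$ by Lemma 2. Choose $2m+1$ rows that are independent at some point. Their signed maximal minors form an analytic kernel vector that is not identically zero.

The lowest-order terms of (2) give $\lambda_k\bar s_v(\lambda_k)=\bar p_v(\lambda_k)$ for every $k$. The polynomial $\lambda\bar s_v-\bar p_v$ has degree at most $m+1<d$, so it vanishes. ∎

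We remove from $\Omega$ the points where $(s_v,p_v)=0$, which leaves it open and dense. On $\Omega$ we have $s_v\ne0$, since otherwise (2) would give $p_v=0$ too. Define

$$J=\{k:\ \bar s_v(\lambda_k)=0\text{ for all }v\},\qquad\text{so that}\quad |J|\le m-1. \tag{3}$$

Let $\omega_k=\prod_{j\ne k}(\lambda_k-\lambda_j)^{-1}$. The coefficient of $\lambda^{d-1}$ in Lagrange's interpolation formula gives

$$\sum_k\omega_k\,q(\lambda_k)=0\qquad\text{whenever }\deg q\le d-2. \tag{4}$$

Finally, define the rational functions

$$A_k(v)=\omega_k\,\bar s_v(\lambda_k)^2/v_k^2 .$$

The function $A_k$ is identically zero exactly when $k\in J$.

**Lemma 4 (Reflection).** *Let $h$ be a real polynomial of degree at most $d-2m-2$. If the function $h(\lambda_i)A_i$ is not identically zero and differs from $h(\lambda_k)A_k$ for every $k\ne i$, then $f\circ R_i=f$.*

Appendix A has the proof. When $d=2m+2$, the polynomial $h$ is constant and cannot separate equal functions $A_k$. In that case a coincidence itself provides a third input.

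**Lemma 5 (The borderline degree).** *Suppose that $d=2m+2$ and that $A_i=A_{i'}$ for two distinct indices $i,i'\notin J$. Then $\mathcal K_m(Q;v,g(v),\nabla^2f(v)g(v))=\mathbb R^d$ for some $v$.*

Appendix B has the proof.

### B. The ceiling

**Theorem 1 (Mirror ceiling).** *Let $f$ be a regular objective on $\mathbb R^d$, $d\ge3$, with $\sigma$ mirrors. From every start in an open dense set of full measure, $z^\star$ is reachable in $\max\{\sigma,\lceil d/2\rceil+1\}$ steps. On that set, at every tolerance,*

$$V(z_0)\le V_0(z_0)\le\max\{\sigma,\ \lceil d/2\rceil+1\}. \tag{5}$$

*Proof.* If $2m+2>d$, then $m=\lfloor d/2\rfloor$, and Lemma 2 gives $\lceil d/2\rceil+1$ steps.

Suppose that $d\ge2m+3$. Fix $i\notin J$ and take $h(\lambda)=\lambda-t$. For $k\ne i$, the identity $(\lambda_i-t)A_i=(\lambda_k-t)A_k$ holds for at most one $t$. Indeed, two values would give $A_i=A_k$ and $\lambda_iA_i=\lambda_kA_k$, hence $A_i=0$. So Lemma 4 applies for all but finitely many $t$, and $f\circ R_i=f$. By (3),

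$$\sigma\ge d-|J|\ge d+1-m,$$

and Lemma 2 gives at most $\sigma$ steps.

Finally, suppose that $d=2m+2$. If the functions $A_i$, $i\notin J$, are pairwise distinct, Lemma 4 with $h=1$ again gives $\sigma\ge d+1-m$, and Lemma 2 applies. Otherwise Lemmas 5 and 1(b) give $m+2=d/2+1$ steps. ∎

**Remark 1 (Generalized linear models).** For these models, [1, Cor. 1] bounds the value by the rank $r$ of the data. Suppose that $r\ge3$ and that the restriction of the objective to the row space is regular and has no mirror. Gradients lie in the row space, so Thm. 1 lowers the bound to $\lceil r/2\rceil+1$ from almost every start in that space.

A generic linear term destroys enough mirrors, unless part of the objective is exactly quadratic. We say that $f$ has a *quadratic summand* if there are $e\ne0$ and $\lambda$ with $\nabla^2f(z)e=\lambda e$ for all $z$. This means that $f$ is a quadratic in the coordinate along $e$ plus a function of the orthogonal coordinates.

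**Corollary 1 (Generic linear term).** *Let $f$ be real-analytic and strongly convex on $\mathbb R^d$, $d\ge3$. Suppose that its Hessian has distinct eigenvalues at some point and that it has no quadratic summand. Then, for almost every $b$, the objective $f(z)-b^\top z$ has $V_0\le\lceil d/2\rceil+1$ from almost every start.*

Appendix C has the proof.

## V. The Lower Bound: One Ridge Function Attains the Ceiling

### A. The hard family

A single ridge function adds only one input direction to a quadratic. Let $Q$ be diagonal with distinct positive entries, and consider

$$f(z)=\tfrac12z^\top Qz+\gamma\,\bigl(a^\top z-\sin(a^\top z)\bigr),\qquad \gamma>0,\quad\gamma\|a\|^2<\min_i\lambda_i. \tag{6}$$

Its Hessian is $Q+\gamma\sin(a^\top z)aa^\top$. So $f$ is regular and strongly convex, with Lipschitz gradient and minimizer $0$. If $a_i=0$, then $R_i$ preserves $f$. If $a_i\neq0$, it does not preserve the cubic term $\gamma(a^\top z)^3/6$. Thus $\sigma$ is the number of zero coordinates of $a$, and every $\sigma\in\{0,\dots,d\}$ occurs.

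**Theorem 2 (Sharpness).** *Let $d\ge3$, fix $Q$ and a vector $a$ with exactly $\sigma$ zero coordinates, and put $N=\max\{\sigma,\lceil d/2\rceil+1\}$. The objective (6) has the following properties.*

*(a) For every sufficiently small $\gamma$, there are a nonempty open set of starts and an $\varepsilon_0>0$ such that $V=V_0=N$ on that set for all $\varepsilon\le\varepsilon_0$.*

*(b) If $d$ is even or $\sigma>\lceil d/2\rceil$, then $V_0=N$ from almost every start.*

Appendix D has the proof. Hence (5) cannot be lowered by even one step for any pair $(d,\sigma)$. This remains so under strong convexity, with condition number arbitrarily close to one. In particular, the count of order $\sqrt{2d}$ that [1] exhibits for some objectives is not a general consequence of curvature, even in the absence of mirrors.

### B. The role of the hypotheses

**Example 1 (Exceptional starts exist).** Take (6) with $\sigma=0$ and $z_0=Q^{-1}a$. Each gradient $g_j$ is $Q(z_j-z_0)$ plus a multiple of $a$, so $S_K\subseteq\mathcal K_K(Q;a)$. This space contains $Q^{-1}a$ only when $K\ge d$. Hence $V_0(z_0)\ge d$, although $f$ has no mirror.

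**Example 2 (Smoothness is not enough).** Let $\bar z$ have no zero coordinate. For $z_0$ near $\bar z$, the affine space $z_0+\mathcal K_{d-1}(Q;Qz_0)$ avoids a fixed ball around $0$. Let $\chi\in C^\infty$ be supported in that ball and equal to $\sum_iz_i^3$ near $0$. For small $\gamma>0$, the objective $\frac12z^\top Qz+\gamma\chi(z)$ is strongly convex, has Hessian $Q$ at its minimizer $0$, and has no mirror. By induction, $z_0,\dots,z_{d-1}$ stay in the affine space, where the gradient is $Qz$. So $V_0\ge d$ on an open set.

**Example 3 (Mirrors do not force slowness).** The objective $\frac12z^\top Qz+\frac14\|z\|^4$ has $d$ mirrors. A direct computation gives

$$g(z_0+g_0)+g(z_0-g_0)=\bigl(2+4z_0^\top g_0\bigr)g_0+2\|g_0\|^2z_0 .$$

Querying $z_0\pm g_0$ therefore puts $z_0$ in $S_3$, and $V_0\le3$ from every start.

## VI. Conclusion

For analytic objectives with a positive definite Hessian of simple spectrum at a minimizer, we have found the largest minimum-time value that can persist on a set of starts of positive measure. It is $\lceil d/2\rceil+1$ or the number of mirrors, whichever is larger. The second query supplies a second input, and if the two inputs obey a relation of low degree, the objective must be symmetric. A quadratic plus one ridge function shows that nothing more is guaranteed. We have not treated repeated eigenvalues at the minimizer, where a fixed number of inputs need not control the system $Q$. It also remains open how large the coefficients of a schedule meeting (5) must be.

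## Appendix A: Proof of Lemma 4

On $\Omega$, write $s_k=s_v(\lambda_k)$, $p_k=p_v(\lambda_k)$, and $\rho_k=\partial_kf(v)/v_k$. Then (2) reads

$$s_k\rho_k=p_k. \tag{7}$$

*Step 1: $\rho$ is constant along lines in squared coordinates.* Let $\Omega_+$ be the part of $\Omega$ in the positive orthant, and use the coordinates $x_k=v_k^2/2$ there. Then $\rho_k=\partial f/\partial x_k$, so the matrix $(\partial\rho_k/\partial x_j)$ is symmetric. Differentiating (7) and multiplying by $s_k$ gives

$$s_k^2\,\frac{\partial\rho_k}{\partial x_j}=\Bigl(s\,\frac{\partial p}{\partial x_j}-p\,\frac{\partial s}{\partial x_j}\Bigr)(\lambda_k).$$

The polynomial on the right has degree at most $2m$, so its product with $h$ has degree at most $d-2$. Put $u_k=\omega_kh(\lambda_k)s_k^2$. By symmetry and (4),

$$\sum_ku_k\frac{\partial\rho_j}{\partial x_k}=\sum_ku_k\frac{\partial\rho_k}{\partial x_j}=0\qquad\text{for every }j.$$

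Thus $\rho$ is constant along the integral curves of $u$.

The linear system (7) for $(s,p)$ depends only on $\rho$, and its solution space is one-dimensional. Along an integral curve, $s_v$ therefore changes only by a nonzero factor, and $u$ only by a positive factor. The curve is a straight segment, and $\rho(x+\tau u(x)/2)=\rho(x)$ for small real $\tau$. In the original coordinates, with $\theta_k=u_k/v_k^2$ evaluated at $v$, this says

$$\partial_kf(v(\tau))=\rho_k(v)\,v_k(\tau),\qquad v_k(\tau)=v_k\sqrt{1+\tau\theta_k}, \tag{8}$$

for every $k$ and all small real $\tau$.

*Step 2: choice of base points.* Choose $\xi$ in the positive orthant at which $h(\lambda_i)A_i$ is nonzero and differs from every $h(\lambda_k)A_k$, $k\ne i$. As $(\epsilon,\xi')\to(0,\xi)$ with $\epsilon>0$,

$$\frac{\theta_k(\epsilon\xi')}{\theta_i(\epsilon\xi')}\to\frac{h(\lambda_k)A_k(\xi)}{h(\lambda_i)A_i(\xi)} .$$

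Since $\Omega$ is open and dense, there is a constant $C\ge1$ with the following property. Every neighborhood of $0$ contains a nonempty open set $W\subseteq\Omega_+$ on which

$$\theta_i\ne0,\qquad\theta_k\ne\theta_i\ \ (k\ne i),\qquad|\theta_k|\le C|\theta_i| .$$

The function $f$ extends holomorphically to a polydisc $\{|v_k|<r\text{ for all }k\}$. Choose $W$ so that $v_k\sqrt{1+2C}<r$ on $W$ for every $k$.

*Step 3: continuation around one branch point.* Fix $v\in W$. In the complex disc $|\tau|<2/|\theta_i|$, choose a loop based at $0$ that avoids all the branch points $-1/\theta_k$, winds once around $-1/\theta_i$, and does not wind around the others. This is possible because $\theta_k\ne\theta_i$ for $k\ne i$.

Continue $v(\tau)$ analytically along the loop. It stays in the polydisc, since $|v_k(\tau)|\le v_k\sqrt{1+2C}$, and it ends at $R_iv$. The identity (8) persists under continuation, so $g(R_iv)=R_ig(v)$.

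Thus $f\circ R_i-f$ has zero gradient on the open set $W$. By analyticity it is constant on $\mathbb R^d$, and it vanishes at $0$. ∎

## Appendix B: Proof of Lemma 5

Suppose that the conclusion fails for every $v$. We keep the notation of (7).

*Step 1: the annihilator of $\mathcal L_m(v)$.* Fix $v\in\Omega$. Identify a polynomial $q$ of degree less than $d$ with the linear functional

$$y\mapsto\sum_k\omega_k\,q(\lambda_k)\,y_k/v_k .$$

This is an isomorphism onto the dual of $\mathbb R^d$. If $\deg q\le m+1$, then $q$ annihilates $Q^jv$ for $j<m$, by (4) and $d-2=2m$. Such a $q$ therefore annihilates $\mathcal L_m(v)$ if and only if

$$\sum_k\omega_k\,q(\lambda_k)\,\lambda_k^j\,\rho_k=0,\qquad0\le j<m. \tag{9}$$

Both $s$ and $\lambda s$ satisfy (9), by (7) and (4). The annihilator has dimension $d-2m=2$, so it equals $\{\alpha s:\deg\alpha\le1\}$.

*Step 2: a differential identity.* Let $y=\nabla^2f(v)g(v)$. By assumption, there is a nonzero $\alpha$ of degree at most one such that $\alpha s$ also annihilates $Q^jy$ for $j<m$.

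Let $D$ denote differentiation in $v$ along the vector field $g$. Then $Dv_k=\rho_kv_k$ and $y_k=D(\rho_kv_k)$. Using (7) and its derivative,

$$s_k\,y_k/v_k=s_k(D\rho_k+\rho_k^2)=Dp_k+\rho_k(p_k-Ds_k).$$

Multiply by $\omega_k\alpha(\lambda_k)\lambda_k^j$, with $j<m$, and sum over $k$. The left side gives zero, and the terms in $Dp_k$ sum to zero by (4). Hence $\alpha\,(p-Ds)$, which has degree at most $m+1$, satisfies (9). By Step 1,

$$\alpha\,(p-Ds)=\beta\,s \tag{10}$$

for some polynomial $\beta$ of degree at most one. Both $\alpha$ and $\beta$ may depend on $v$.

*Step 3: passage to the leading form.* Choose $\xi$ with no zero coordinate such that $\bar s_\xi(\lambda_i)\,\bar s_\xi(\lambda_{i'})\ne0$ and $\bar s_\xi$ has the largest degree among all the $\bar s_v$. Let $\nu$ be the degree of homogeneity of $\bar s_v$ in $v$, and let $\bar D$ denote differentiation along the field $Qv$.

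Take points $\epsilon_n\xi_n\in\Omega$ with $\epsilon_n\to0$ and $\xi_n\to\xi$. After division by $\epsilon_n^\nu$, the polynomials $s$, $p$, and $Ds$ at these points tend to $\bar s$, $\lambda\bar s$, and $\bar D\bar s$ at $\xi$. Normalize $\alpha$ in (10) to unit norm. Then $\beta$ stays bounded, because $\bar s_\xi\ne0$. A subsequence gives, at $\xi$,

$$\alpha\,(\lambda\bar s-\bar D\bar s)=\beta\,\bar s,\qquad\alpha\ne0,\quad\deg\beta\le1 .$$

By the choice of $\xi$, $\deg\bar D\bar s\le\deg\bar s$. Comparing degrees shows that $\alpha$ is constant. Then $\bar D\bar s=(\lambda-\beta/\alpha)\bar s$, and the same inequality shows that the factor $\lambda-\beta/\alpha$ is constant. Therefore

$$\bar D\bigl(\bar s_v(\lambda_i)/\bar s_v(\lambda_{i'})\bigr)=0\quad\text{at }v=\xi .$$

However, $A_i=A_{i'}$ says that the square of this ratio is $(\omega_{i'}/\omega_i)(v_i/v_{i'})^2$. The derivative of that function along $Qv$ is $2(\lambda_i-\lambda_{i'})$ times the function itself, which is nonzero at $\xi$. This is a contradiction. ∎

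## Appendix C: Proof of Corollary 1

The gradient is an analytic diffeomorphism of $\mathbb R^d$, so it preserves null sets. We may therefore parametrize the linear term by the minimizer $z$ of the new objective, through $b=g(z)$. The discriminant of $\nabla^2f(z)$ is a nonzero analytic function, so the new objective is regular for almost every $z$. By Thm. 1, it suffices to show that it has at most $d/2$ mirrors for almost every $z$.

Cover the points of simple spectrum by countably many balls, each carrying analytic eigenvalues $\lambda_i$ and analytic orthonormal eigenvectors $e_i$. Fix one ball. Write $\nabla_j$ for differentiation along $e_j$, and $T_{ijk}$ for the third derivative of $f$ applied to $(e_i,e_j,e_k)$. Differentiating the eigenvector equation gives

$$\nabla_j\lambda_i=T_{iij},\qquad(\lambda_i-\lambda_k)\langle\nabla_je_i,e_k\rangle=T_{ijk}\quad(k\ne i). \tag{11}$$

A mirror with normal $e_i(z)$ requires, at $z$, that $T_{iii}=0$ and that $T_{ijk}=0$ for all $j,k\ne i$. Let $I$ be the set of indices $i$ for which these equations hold throughout the ball. For any other index they hold only on a null set. So it suffices to prove $|I|\le d/2$.

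For $i\in I$, (11) gives $\nabla_je_i=0$ whenever $j\ne i$. Put $n_i=\nabla_ie_i$, which is orthogonal to $e_i$. If $n_i$ vanished identically, (11) would make $e_i$ and $\lambda_i$ constant on the ball. By analyticity, $f$ would then have a quadratic summand. Hence there is a point at which all the $n_i$, $i\in I$, are nonzero.

For distinct $i,j\in I$ we have $\langle n_i,e_j\rangle=-\langle e_i,\nabla_ie_j\rangle=0$. The fields $e_i$ and $e_j$ commute, since $\nabla_ie_j=\nabla_je_i=0$. Thus $\nabla_jn_i=\nabla_i\nabla_je_i=0$, and

$$0=\nabla_j\langle n_i,e_j\rangle=\langle n_i,n_j\rangle .$$

At the chosen point, the $2|I|$ vectors $e_i$ and $n_i$, $i\in I$, are nonzero and mutually orthogonal. Hence $2|I|\le d$. ∎

## Appendix D: Proof of Theorem 2

Theorem 1 gives $V_0\le N$ on an open dense set of full measure, so only the lower bounds remain. Put $K=N-1$. All of $z_0,\dots,z_K$ lie in $z_0+S_K$, and strong convexity gives $\|g(z)\|\ge\mu\|z\|$ for some $\mu>0$. For (a), it is therefore enough to bound the distance from $z_0$ to $S_K$ below by some $\delta>0$, uniformly over schedules and over an open set of starts. We can then take $\varepsilon_0=\mu\delta/2$.

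*Case 1: $\sigma>\lceil d/2\rceil$, so $K=\sigma-1$.* Let $P$ be the projection onto the coordinates where $a$ vanishes. Then $Pg(z)=QPz$, and by induction $PS_K\subseteq\mathcal K_K(Q;QPz_0)$. If those $\sigma$ coordinates of $z_0$ are nonzero, the vectors $Q^jPz_0$, $0\le j\le K$, are independent. The distance from $Pz_0$ to $\mathcal K_K(Q;QPz_0)$ is then positive and locally continuous in $z_0$. This proves (a) and (b) in this case.

*Case 2: $\sigma\le\lceil d/2\rceil$, so $K=\lceil d/2\rceil\ge2$.* The vector $a$ has at least $d-K\ge K-1$ nonzero coordinates. We use the following fact.

$(\ast)$ If $\bar z$ has exactly $r$ zero coordinates, and $a$ is nonzero at each of them, then the vectors $Q^j\bar z$ $(0\le j<d-r)$ and $Q^ja$ $(0\le j<r)$ are independent.

To see this, consider a relation $q_1(Q)\bar z+q_2(Q)a=0$ among them. The $r$ zero coordinates give $r$ roots of $q_2$, so $q_2=0$. The other coordinates then give $d-r$ roots of $q_1$, so $q_1=0$.

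Along any trajectory,

$$g_j=g_0+Q(z_j-z_0)+\gamma\bigl(\cos(a^\top z_0)-\cos(a^\top z_j)\bigr)a. \tag{12}$$

Since $z_1=z_0-c_{0,0}g_0$, the mean value theorem gives

$$g_1=g_0-c_{0,0}(Qg_0+\eta a),\qquad|\eta|\le\gamma|a^\top g_0| .$$

For $k\ge2$, define

$$E_k=\mathcal K_{k-1}(Q;g_0)+\mathcal K_{k-2}(Q;a)+\operatorname{span}\{Q^{k-2}(Qg_0+\eta a)\}.$$

Then $S_2\subseteq E_2$, and $E_{k+1}$ contains $E_k$, $QE_k$, and $a$. By (12) and induction, $S_K\subseteq E_K$. The schedule enters $E_K$ only through the bounded scalar $\eta$.

For (a), choose $\bar z$ as in $(\ast)$ with $r=K-2$. At $(z_0,\gamma,\eta)=(\bar z,0,0)$, the start and the generators of $E_K$ are

$$\bar z,\ Q\bar z,\dots,Q^K\bar z\qquad\text{and}\qquad Q^ja\quad(0\le j<K-2).$$

They are independent by $(\ast)$, because $d-r\ge K+1$. By continuity, the distance from $z_0$ to $E_K$ is at least some $\delta>0$ for all $(z_0,\gamma,\eta)$ near $(\bar z,0,0)$. For small $\gamma$ and $z_0$ near $\bar z$, the bound on $\eta$ places every schedule in that neighborhood. This proves (a).

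For (b), let $d=2K$. We have $E_K\subseteq\mathcal K_K(Q;g_0)+\mathcal K_{K-1}(Q;a)$, so $V_0(z_0)>K$ whenever

$$\det\bigl[z_0,\ g_0,\dots,Q^{K-1}g_0,\ a,\dots,Q^{K-2}a\bigr]\ne0 .$$

This determinant is analytic in $z_0$. Choose $\bar z$ as in $(\ast)$ with $r=K-1$, and put $z_0=\epsilon\bar z$. After division by $\epsilon^{K+1}$, the determinant tends to $\det[\bar z,\dots,Q^K\bar z,a,\dots,Q^{K-2}a]$ as $\epsilon\to0$. This limit is nonzero by $(\ast)$, so the determinant is nonzero for almost every $z_0$. ∎
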